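# Metaquerying over a Fixed Database: A Dichotomy for Cover and, Unless P = NP, None for Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metaquerying looks for instances of a rule template that are plausible in a database. Its combined complexity and its data complexity are known. We ask what complexities arise when the database is fixed and the metaquery is the input. For the cover index, every database yields a problem that is in P or NP-complete. For the confidence index, with the threshold in the input, every database yields a problem that is in NP or #P-hard under Turing reductions. Under type-0 instantiations, however, neither side has a dichotomy. There is a database on which rules can be scored in polynomial time, while finding a most confident instantiation is Turing equivalent to integer factoring. Unless $P=NP$, some databases are NP-intermediate and tractability is undecidable. Unless $P^{PP}=NP^{PP}$, some databases lie strictly between these two classes. Finally, for each fixed rational threshold in $(0,1)$, we show that the type-0 confidence problems are, up to many-one equivalence, exactly the problems of completing a partial witness of a PP relation.

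## 1 Introduction

A database is usually collected once and mined many times. In metaquerying [19], each mining request is a template such as

$$R(X,Z)\leftarrow P(X,Y),\,Q(Y,Z),$$

and an answer replaces the predicate variables $P,Q,R$ with relations of the database. Answers are ranked by plausibility indices. The *cover* of a rule is the fraction of head tuples that the body accounts for. Its *confidence* is the same fraction read in the other direction.

Angiulli, Ben-Eliyahu-Zohary, Ianni and Palopoli [3] formalized three types of instantiation and determined the combined complexity of metaquerying. It is NP-complete for cover and $NP^{PP}$-complete for confidence. They also placed the data complexity in $TC^0$ (see also [5]). We know of no classification under the third of Vardi's measures [22], *expression complexity*. This paper asks the corresponding question: *how hard can one fixed database be to mine?*

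There is reason to expect a short list of answers. Over a fixed finite database, conjunctive queries are constraint satisfaction problems. Deciding them [9, 23], counting their solutions [8, 11] and optimizing over them [15] all obey dichotomies. Non-dichotomies are known when the template is infinite [6, 7], or when the logic is enlarged [12]. For bounded-arity Boolean constraints, comparing the unconditional fraction of satisfying assignments with a constant is even easier than counting [2].

We show that cover meets this expectation and that confidence does not, unless $P=NP$. The failure occurs even on databases over which counting is polynomial, so it is caused by the choice of predicates.

The difficulty lies in the upper bounds. It is easy to encode a computation in a metaquery, but a fixed database must also answer all the metaqueries that encode nothing. When the threshold is in the input, we have to find their *exact* optimum. We build a database on which every such metaquery has an obvious best instantiation.

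The construction uses several known tools. Homomorphism counts can be added and multiplied [18]. Polynomials in such counts are used in the undecidability proofs of [13, 14], where the database varies and the queries are fixed. We also use the simulation of machines by tilings [21] and Ladner's diagonalization [16].

Section 2 recalls the definitions. Section 3 proves the dichotomy for cover and the gap between NP and #P-hardness for confidence. Section 4 constructs the databases. Section 5 derives the results on confidence, first for type-0 instantiations with the threshold in the input, and then for fixed thresholds. Section 6 contains a summary table and the cases left open.

## 2 Metaquerying

### 2.1 Syntax and semantics

We follow [3]. A database **DB** is a finite domain $D$ with finitely many named relations of positive arity. A *literal scheme* is an expression $Q(Y_1,\dots,Y_j)$, where the $Y_i$ are ordinary variables, not necessarily distinct. It is an *atom* if $Q$ is a relation name, and a *relation pattern* if $Q$ is a predicate variable. A *metaquery* $H\leftarrow G$ has one literal scheme $H$ as its head and a nonempty set $G$ of literal schemes as its body. A *rule* is a metaquery without relation patterns.

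**Definition 2.1** An *instantiation* replaces each relation pattern with an atom. Patterns with the same predicate variable receive the same relation name.

- A *type-0* instantiation keeps each list of arguments.
- A *type-1* instantiation may permute it.
- A *type-2* instantiation may also pad it with new variables, each used once.

### 2.2 Plausibility indices

For a set $G$ of atoms and a database $A$, let $\hom(G,A)$ be the number of assignments to the variables of $G$ that satisfy $G$ in $A$. We call them *homomorphisms*. For $A=\mathbf{DB}$, their set is written $\mathbf J(G)$.

**Definition 2.2** Let $r$ be the rule $H\leftarrow G$. The confidence $cnf(r)$ is the fraction of the members of $\mathbf J(G)$ that extend to assignments satisfying $H$. The cover $cvr(r)$ is the fraction of the members of $\mathbf J(\{H\})$ that extend to assignments satisfying $G$. A fraction with denominator $0$ is $0$.

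Components of a set of literal schemes are defined through shared ordinary variables. We write $A\times B$ for the direct product of databases and $A+B$ for their disjoint union. Then $\hom(G,A\times B)=\hom(G,A)\hom(G,B)$. If $G$ is connected, also $\hom(G,A+B)=\hom(G,A)+\hom(G,B)$.

## 3 Complexity over a fixed database

### 3.1 Preliminaries

All reductions run in polynomial time. A many-one reduction may answer an instance directly. For a fixed finite structure $A$, the problem $CSP(A)$ asks whether $\hom(G,A)>0$, and $\#CSP(A)$ asks for $\hom(G,A)$.

**Theorem 3.1** ([9, 23]) *There is a decidable condition on $A$ under which $CSP(A)$ is in P. If it fails, $CSP(A)$ is NP-complete.*

**Theorem 3.2** ([8, 11, 10]) *For every $A$, $\#CSP(A)$ is either computable in polynomial time or #P-hard under Turing reductions. Counting the homomorphisms that take prescribed values on given variables Turing reduces to $\#CSP(A)$.*

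A set is in PP if and only if it consists of the inputs on which some polynomial-time nondeterministic machine has more accepting than rejecting computations. Here computations may also *abort*, in which case they are not counted. MAJSAT is PP-complete, and its existential version E-MAJSAT is $NP^{PP}$-complete [17].

The next definition uses patterns as in [4], with single letters substituted for variables.

**Definition 3.3** Let $\Sigma$ be a finite alphabet and $W\subseteq\{0,1\}^*\times\Sigma^*$. A *word pattern* $\pi$ is a word made of letters of $\Sigma$ and variables. Its *instances* are obtained by replacing each variable, consistently, with a letter. The *completion problem* $Comp(W)$ asks, given $(x,\pi)$, whether $(x,y)\in W$ for some instance $y$ of $\pi$.

### 3.2 Complexity measures

**Definition 3.4** Fix **DB**, an index $I$, a rational $k\in[0,1)$ and a type $T$. The problem $\langle\mathbf{DB},I,k,T\rangle$ asks whether a given metaquery has a type-$T$ instantiation $r$ with $I(r)>k$. In $\langle\mathbf{DB},I,*,T\rangle$, the threshold is part of the input, written in binary.

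These problems are in NP for cover and in $NP^{PP}$ for confidence [3, Theorems 3.24 and 3.27].

An oracle for $\langle\mathbf{DB},cnf,*,0\rangle$ yields the maximum confidence, by binary search. It also yields an instantiation attaining the maximum, by fixing the predicate variables one at a time. If rules can be scored in polynomial time, the decision problem and the search problem are therefore Turing equivalent.

### 3.3 Cover

**Theorem 3.5** *For every **DB**, every type $T$ and every $k$, fixed or equal to $*$, the problem $\langle\mathbf{DB},cvr,k,T\rangle$ is in P or NP-complete. A correct alternative can be computed from **DB**, $k$ and $T$.*

**Proof.** A literal scheme longer than every relation cannot be instantiated, so up to renaming only finitely many heads matter. Cover takes finitely many values on **DB**, so only finitely many thresholds matter. It is thus enough to treat one head $H$ and one threshold $k$.

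Adding $H$ to the body, or removing it, does not change the maximum cover. We may therefore allow empty bodies, and instantiate an occurrence of $H$ in the body like any other literal scheme.

View a metaquery as a *pointed structure*. Its elements are its ordinary and predicate variables, and the variables of $H$ are distinguished. A body atom is a tuple of its relation. A body pattern $P(Y_1,\dots,Y_j)$ is the tuple $(P,Y_1,\dots,Y_j)$ of a new relation $u_j$.

For $m\ge1$, define a structure $U_m$ whose elements are the members of $D^m$ and the relation names. The relations of **DB** act on $D^m$ coordinatewise. Put $(R,\bar d_1,\dots,\bar d_j)\in u_j$ if there is a placement of $j$ arguments in $R$, permitted by type $T$, with the following property: for every coordinate $i\le m$, some tuple of $R$ has $\bar d_1(i),\dots,\bar d_j(i)$ in the chosen positions.

Choose an instantiation $H'$ of $H$ and $m>k|\mathbf J(\{H'\})|$ distinct members of $\mathbf J(\{H'\})$. This choice gives values $\bar t$ in $U_m$ to the distinguished variables. A homomorphism to $(U_m,\bar t)$ says exactly that, under one instantiation of the body, all $m$ chosen assignments extend. So the answer is YES if and only if the metaquery maps to one of finitely many pointed *targets*.

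Conversely, take any pointed structure over this signature whose distinguished elements are distinct. If an element is used both as a name and as a value, or (for $T\le1$) as a name in two arities, then the structure maps to no target. Otherwise it is, apart from isolated elements, a metaquery with head $H$.

By duplicating elements, we may assume that the distinguished elements of each target are distinct. Discard targets, one at a time, until none maps to another. Mapping to a single target $(U,\bar t)$ is equivalent to the CSP of $U$ expanded with the relations $\{t_i\}$. Indeed, the elements carrying $\{t_i\}$ can be merged into one, and an element carrying two such relations makes the answer NO.

If all these CSPs are in P, so is our problem. Otherwise, by Theorem 3.1, one of them is NP-complete, say that of $(U,\bar t)$. Glue a copy of $(U,\bar t)$ to a given instance along the distinguished elements. The result maps to no other target, and it maps to $(U,\bar t)$ exactly when the instance does. Hence our problem is NP-hard. All steps are effective. □

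Confidence is positive exactly when cover is. Theorem 3.5 therefore also classifies $\langle\mathbf{DB},cnf,0,T\rangle$.

### 3.4 A gap for confidence

**Theorem 3.6** *For every **DB** and $T$, the problem $\langle\mathbf{DB},cnf,*,T\rangle$ is in NP or is #P-hard under Turing reductions.*

**Proof.** Suppose that $\#CSP(\mathbf{DB})$ is polynomial. The numerator of a confidence is a sum of boundedly many counts in which the variables shared with the head have prescribed values. By Theorem 3.2, we can guess an instantiation and score it.

Otherwise $\#CSP(\mathbf{DB})$ is #P-hard, and we reduce it to our problem. Let $Q$ be a set of atoms. For each variable $v$, choose an occurrence of $v$, say in position $i$ of relation $R$. Let $\omega_v(d)$ be the number of tuples of $R$ with $d$ in position $i$. For $j\ge 1$, let $Q_j$ contain, for each $v$, $j$ atoms of that relation with $v$ in position $i$ and new variables elsewhere. Then $|\mathbf J(Q_j)|=\prod_v\sum_d\omega_v(d)^j$ is easy to compute.

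If $G\supseteq Q_j$ and $H\in Q$, then $|\mathbf J(G\cup\{H\})|=cnf(H\leftarrow G)\,|\mathbf J(G)|$. The oracle finds this confidence by binary search. Adding the atoms of $Q$ one at a time, we obtain

$$|\mathbf J(Q_j\cup Q)|=\sum_{\varphi\in\mathbf J(Q)}\Big(\prod_v\omega_v(\varphi(v))\Big)^j .$$

The inner products are positive. Their factors come from a fixed finite set, so they have polynomially many possible values. Polynomially many $j$ give a Vandermonde system for the multiplicities of these values, whose sum is $|\mathbf J(Q)|$. □

## 4 Databases that test their metaqueries

Fix a rational $k$ with $0<k<1$. Our schema has one relation $s$ of arity $255$ and finitely many unary relations, called *labels*. The labels are $h$, $e$, and a set $\Theta$ of *proper* labels. A variable $v$ is *labelled* $c$ in $G$ if $c(v)\in G$.

A *template* is a database over this schema. It is *plain* if every label holds of every element. It is *elementary* if its domain is $\{0,1\}^m$, with $m\ge0$, and each relation is defined by a conjunction of equations between bits of the arguments and the constants $0,1$.

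Both properties are preserved by products. Homomorphisms to an elementary template can be counted in polynomial time, even with prescribed values, by merging equal bits.

### 4.1 Frames

Divide the positions of $s$ into blocks $0,\dots,7$, where block $j$ has $2^j$ positions. For a tuple $z$, let $z_j$ be its first entry in block $j$. An $s$-atom is *regular* if it is constant on each block, and we then write it $s[v_0,\dots,v_7]$. A list of variables has at most one regular reordering, because the binary expansion of a variable's multiplicity tells which blocks it fills.

Let $Y$ be the plain template whose elements are the *types* $(\rho,\gamma,\beta)\in\{0,1\}^3$, with $s$ defined by

$$\rho(z_0)=\rho(z_1),\qquad \gamma(z_0)=\gamma(z_2),$$
$$\rho(z_3)=\gamma(z_4)=\beta(z_6)=0,\qquad \rho(z_5)=\gamma(z_5)=\beta(z_7)=1. \tag{1}$$

**Definition 4.1** A set $G$ of atoms is a *frame* if the following hold.

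- (F1) Its $s$-atoms are regular, and each variable $v$ begins exactly one of them, $s[v,f_1(v),\dots,f_7(v)]$. The maps $f_1,f_2$ are commuting permutations that generate a transitive group.
- (F2) $\hom(G,Y)=1$. This homomorphism gives each variable a type.
- (F3) Exactly one variable $o$, the *origin*, lies outside the images of $f_3$ and $f_4$.

Labels play no role in this definition. Every variable of a frame occurs at least twice.

**Lemma 4.2** *The variables of a frame can be identified with $\mathbb Z_a\times\mathbb Z_b$, for some $a,b\ge2$, so that $o=(0,0)$, $f_1$ adds $(1,0)$ and $f_2$ adds $(0,1)$. Moreover, $\rho=1$ exactly on the row $\mathbb Z_a\times\{0\}$, $\gamma=1$ exactly on the column $\{0\}\times\mathbb Z_b$, and $f_5$ is constantly $o$. All $a,b\ge2$ and all nonconstant $\beta$ arise from a frame.*

**Proof.** By (1), the set $R=\{\rho=1\}$ is a union of $f_1$-orbits and $C=\{\gamma=1\}$ is a union of $f_2$-orbits. The set $R\cap C$ contains the image of $f_5$ and avoids those of $f_3$ and $f_4$. Hence $R\cap C=\{o\}$.

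By (F1), every $f_1$-orbit meets every $f_2$-orbit, so $R$ and $C$ are the two orbits of $o$. If $f_1^if_2^j(o)=o$, then $f_1^i(o)=f_2^{-j}(o)$ lies in $R\cap C$ and equals $o$. The stabilizer of $o$ is therefore $a\mathbb Z\times b\mathbb Z$. Since $R$ misses the image of $f_3$ and $C$ misses that of $f_4$, we have $a,b\ge2$.

For the last assertion, let $f_5$ be constantly $o$. Let $f_3,f_4,f_6,f_7$ be any maps onto the sets $\{\rho=0\}$, $\{\gamma=0\}$, $\{\beta=0\}$, $\{\beta=1\}$, respectively. □

**Lemma 4.3** *There is a finite list of plain elementary templates $A_i$, with signs $\varepsilon_i=\pm1$, such that*

$$\Pi(G)=\sum_i\varepsilon_i\hom(G,A_i)$$

*is $0$ if $G$ is a frame and at least $1$ otherwise. The one-element template occurs in the list with sign $+1$.*

**Proof.** Write $[\psi]$ for the plain template on $\{0,1\}$ in which $s$ is defined by the condition $\psi$. Let $A_{fun}$ be the plain template whose elements are the vectors $w=(w(0),\dots,w(7))\in\{0,1\}^8$. A tuple $z$ belongs to its relation $s$ if $z_1(2)=z_2(1)$ and, for each $j$, every entry $w$ in block $j$ has $w(0)=z_0(j)$. Consider the equations

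1. $\hom(G,[z_j=0])=1$, for $j=0,1,2$;
2. $\hom(G,A_{fun})=\hom(G,[\mathrm{true}])$;
3. $\hom(G,[z_0=z_1=z_2])=2$;
4. $\hom(G,Y)=1$;
5. $\hom(G,[z_3=z_4=0])=2$.

Equation 1 for $j=0$ says that every variable begins an $s$-atom. Given this, a homomorphism $\varphi$ to $A_{fun}$ is determined by the colouring $v\mapsto\varphi(v)(0)$. Indeed, $\varphi(v)(j)$ is the colour of any variable in block $j$ of any atom beginning with $v$.

Equation 2 then says that every colouring comes from a homomorphism. This holds exactly when that variable is unique for each $v$ and $j$, say $f_j(v)$, and $f_2f_1=f_1f_2$. Equation 1 for $j=1,2$ makes $f_1$ and $f_2$ surjective, and equation 3 gives transitivity. Equations 4 and 5 are (F2) and (F3). So the equations hold exactly on frames.

Let $\Pi$ be the sum of the squared differences between their two sides. Expand it without cancelling terms. Products of counts are counts into product templates, and the constant $1$ is the count into the one-element template. □

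### 4.2 Tilings

Let $N$ be a polynomial-time nondeterministic machine with inputs $(x,y)\in\{0,1\}^*\times\Sigma^*$. Let $acc(x,y)$ and $rej(x,y)$ count its accepting and rejecting computations, and put $W_N=\{(x,y):acc(x,y)>rej(x,y)\}$. Fix a letter $c_0\in\Sigma$ and a sufficiently large polynomial $p$, and set

$$code(x,\ell)=0\,1^{\ell}\,0\,1^{|x|}\,0\,x\,0^{p(|x|+\ell)} .$$

By the usual simulation with a clock, there is a one-tape machine $N'$ that moves at every step and stays within its input cells, whose two ends are marked. On input $(\beta,z)\in(\{0,1\}\times\Sigma)^m$, it behaves as follows.

- It aborts unless $\beta=code(x,\ell)$ for some $x,\ell$, and $z=c_0\,y\,c_0^{m-\ell-1}$ with $|y|=\ell$.
- In that case it has $acc(x,y)$ accepting and $rej(x,y)$ rejecting computations, all of the same length $\tau(m)$.

The function $\tau$ is polynomially bounded and computable in time polynomial in $m$. If $N$ is deterministic, so is $N'$.

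A *tile* has a type and four colours: west, east, south and north. A *tiling* of a frame gives each variable $v$ a tile of the type of $v$. The east colour at $v$ must equal the west colour at $f_1(v)$, and the north colour at $v$ must equal the south colour at $f_2(v)$.

For a halting state $q_f$ of $N'$, we use the following tiles, each with both values of $\beta$. Unspecified colours are the neutral colour $\circ$.

- *Tiles with $\gamma=1$* have south and north colour $\#$. Those with $\rho=1$, the *origin tiles*, also have east colour $\triangleright$ and west colour $\triangleleft$.
- *Tiles with $\rho=1,\gamma=0$* have south colour $\#$, west colour $\triangleright$ or $\circ$, and east colour $\triangleleft$ or $\circ$. The north colour is a tape symbol $(\beta,c)$, where $c\in\Sigma$ is the *letter* of the tile. It carries the left end mark and the start state if the west colour is $\triangleright$, and the right end mark if the east colour is $\triangleleft$.
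- *Tiles with $\rho=\gamma=0$* are of four kinds.
  - A copying tile has the same tape symbol on its south and north sides.
  - A transition that reads $g$ in state $q$, writes $g'$, enters $q'$ and moves in direction $\delta$ has a tile with south colour $(q,g)$, north colour $g'$, and colour $(q',\delta)$ on side $\delta$.
  - An arrival tile has south colour $g$, north colour $(q',g)$, and colour $(q',\delta)$ on the side opposite to $\delta$.
  - A closing tile has south colour $g$ or $(q_f,g)$, and north colour $\#$.

In a tiling, row $0$ spells an initial configuration on the columns $1,\dots,a-1$. On these columns, the colour $\#$ forces closing tiles in row $b-1$ and forbids them elsewhere. Each row in between performs one step. Hence tilings correspond bijectively to pairs consisting of a word $z$ and a computation of $b-2$ steps on $(\beta(1,0)\cdots\beta(a-1,0),\,z)$ that ends in $q_f$.

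**Definition 4.4** A frame is *good for $(x,\ell)$* if $\beta(1,0)\cdots\beta(a-1,0)=code(x,\ell)$ and $b=\tau(a-1)+2$. Its *witness cells* are the variables $(2,0),\dots,(\ell+1,0)$.

Good frames can be recognized in polynomial time. They have size polynomial in $|x|+\ell$ and can be built in that time. Other frames have no accepting or rejecting tilings.

We now define *test templates* $B_{acc}$ and $B_{rej}$. Their elements have a type and four colours. The relation $s$ requires:

- the equations (1);
- that the east colour of $z_0$ is the west colour of $z_1$, and the north colour of $z_0$ is the south colour of $z_2$;
- that $z_5$ has the colours of an origin tile.

The label $h$ holds where $\rho=\gamma=1$, and $e$ is empty. There are two versions.

*Counting version.* The domains are the tile sets for the accepting state and for the rejecting state, respectively. We take $\Theta=\Sigma$. The label $c$ holds of the non-origin tiles with letter $c$, where tiles with $\rho=0$ are given the letter $c_0$.

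*Deterministic version.* Here $N$ is deterministic and either accepts or aborts, and $B_{rej}$ is empty. Code the colours by bit strings of one length. The domain of $B_{acc}$ consists of all combinations of a type and four such strings. The proper labels are the non-origin tiles for the accepting state, each holding only of itself. Thus $B_{acc}$ is elementary.

The preceding discussion gives the following.

**Lemma 4.5** *A homomorphism from a frame $G$ to a test template sends the origin, and no other variable, into $h$. None exists if some variable is labelled $e$. Suppose, moreover, that the origin is unlabelled and every other variable has exactly one label.*

1. *In the counting version, suppose that $G$ is good for $(x,\ell)$, its witness cells spell $y\in\Sigma^\ell$, and all other labels are $c_0$. Then $\hom(G,B_{acc})=acc(x,y)$ and $\hom(G,B_{rej})=rej(x,y)$. In all other cases both counts are $0$.*
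2. *In the deterministic version, $\hom(G,B_{acc})$ is $1$ if the labels and an origin tile form a tiling, and $0$ otherwise. The tilings of a frame that is good for $(x,\ell)$ correspond to the words $y\in\Sigma^\ell$ with $(x,y)\in W_N$.*

### 4.3 The database

Choose $d$ so that $\alpha=kd$ is an integer, $\alpha\ge4$, and $\alpha+2|\Theta|+4\le d-1$. We use four templates in which $s$ is full and the labels are pairwise disjoint. Their sizes are as follows.

| Template | Domain | $h$ | Each proper label | $e$ |
|---|---|---|---|---|
| $F_\varepsilon$, for $\varepsilon\in\{-1,0,1\}$ | $d+\varepsilon$ | $\alpha$ | $1$ | $1$ |
| $F_\top$ | $d$ | $\alpha$ | $2$ | $4$ |

Let $I_M$ be the template with $M$ elements and all relations full. Extend the list of Lemma 4.3 with the plain versions of the test templates, in which all labels are made full, and give these $\varepsilon_i=0$. Define

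$$\mathbf{DB}_N=\underbrace{F_\top\times I_{M_1}}_{\text{upper part}}\;+\;\underbrace{\sum_i A_i\times F_{\varepsilon_i}\times I_{M_2}}_{\text{middle parts}}\;+\;\underbrace{B_{acc}\times F_{-1}+B_{rej}\times F_{1}}_{\text{lower parts}} .$$

Here $M_2=200\,d\mu$, where $\mu=(|B_{acc}|+|B_{rej}|)(d+1)$. The integer $M_1$ is at least $10^4/(1-k)$ times the number of elements in the middle and lower parts.

Call a body *consistent* if no variable has two different labels. An inconsistent body is unsatisfiable, and a consistent one is satisfiable in the upper part. The *shape* of a body consists of its $s$-atoms and its set of labelled variables.

Let $G$ be connected and consistent, with $n$ variables, of which $u$ are unlabelled. Count its homomorphisms into the upper, middle and lower parts. Divide each count by one factor $\alpha$ for every variable labelled $h$. We get

$$Z_1=M_1^n\,d^u\,2^{g},\qquad Z_2=M_2^n\sum_i\hom(G,A_i)(d+\varepsilon_i)^u,$$
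$$Z_3=\hom(G,B_{acc})(d-1)^u+\hom(G,B_{rej})(d+1)^u .$$

Here $g$ is the number of variables with a proper label plus twice the number labelled $e$. Put $Z=Z_1+Z_2+Z_3$. The value $Z_2$ depends only on the shape, and

$$Z_2\ge M_2^n,\qquad Z_3\le\mu^n\le \frac{M_2^n}{200d},\qquad Z_2+Z_3\le(1-k)10^{-4}Z_1. \tag{2}$$

**Definition 4.6** A rule with a consistent body is *immediate* if its head shares no variable with the body, or is $c(v)$ for a labelled variable $v$. It is *critical* if its head is $h(o)$, the component of $o$ in the body is a frame with origin $o$, and $o$ is the only unlabelled variable of that frame.

An immediate rule has confidence $1$, unless its head is $c(v)$ and $v$ has a different label, in which case it has confidence $0$. The next lemma is the core of the paper.

**Lemma 4.7** *Let $r$ be a rule over $\mathbf{DB}_N$ that has a consistent body and is not immediate.*

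- (a) *If $r$ is critical, with frame $G$, then $cnf(r)=k+k\,\big(\hom(G,B_{acc})-\hom(G,B_{rej})\big)/Z$.*
- (b) *If $r$ is not critical, then $cnf(r)>k$ if and only if its head is an $s$-atom.*
- (c) *If $r$ is not critical and $r'$ is obtained by changing the labels of some body variables to $e$, then $cnf(r')\ge cnf(r)$.*

**Proof.** Components that do not meet the head cancel from the confidence, so we ignore them. An $s$-atom in the head meets at most $255$ components, and it holds whenever they all map to the upper part. By (2), the confidence is then at least $1-255(1-k)10^{-4}>k$. This proves (b) for such heads.

Suppose first that the head meets only one component $G$. Let $p$ be the fraction of the upper homomorphisms that satisfy the head. For $j=2,3$, let $\Delta_j$ be $pZ_j$ minus the contribution to $Z_j$ of the homomorphisms that satisfy the head. Then

$$p-cnf(r)=\frac{\Delta_2+\Delta_3}{Z},\qquad|\Delta_3|\le Z_3 .$$

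Since the $A_i$ are plain, $\Delta_2$ depends only on the head and the shape.

**Claim 4.8** *If $\Delta_2\ge M_2^n/(2d)$, then $cnf(r)<p$ and (c) holds.*

By (2), $|\Delta_3|\le\Delta_2/100$, both for $r$ and for $r'$. In particular, $cnf(r)<p$. If a label of $G$ is actually changed, then $Z_1$ at least doubles. With $Z_1$ denoting the old value,

$$p-cnf(r')\le\frac{1.01\,\Delta_2}{2Z_1}<\frac{0.99\,\Delta_2}{1.0001\,Z_1}\le p-cnf(r).$$

This proves the claim. We now go through the possible heads.

*The head is $c(v)$, with $c\ne h$.* Then $2/d\le p\le4/d\le k$. In each middle part, the head holds with probability at most $1/(d-1)$, which is at most $p-1/(2d)$. So $\Delta_2\ge Z_2/(2d)$, and the claim gives (b) and (c).

*The head is $h(v)$.* Then $p=k$. Since $k(d+\varepsilon)-\alpha=k\varepsilon$, we have

$$\Delta_2=kM_2^n\sum_i\varepsilon_i\hom(G,A_i)(d+\varepsilon_i)^{u-1}\;\ge\;kM_2^n\Big(d^{u-1}\Pi(G)+(d+1)^{u-1}-d^{u-1}\Big).$$

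The inequality uses $\varepsilon(d+\varepsilon)^{u-1}\ge\varepsilon d^{u-1}$ in every term except that of the one-element template, which is kept exactly. Unless $G$ is a frame and $u=1$, we get $\Delta_2\ge kM_2^n\ge 4M_2^n/d$, and the claim gives (b) and (c).

If $G$ is a frame and $u=1$, then $\Delta_2=0$, and we use Lemma 4.5.

- If $v$ is the origin, the rule is critical. A lower homomorphism satisfies the head exactly when its $F$-coordinate does. Hence $\Delta_3=-k\hom(G,B_{acc})+k\hom(G,B_{rej})$, which is (a).
- If $v$ is not the origin, no lower homomorphism satisfies the head, so $cnf(r)=k-kZ_3/Z\le k$. Equality holds as soon as some variable is labelled $e$. This gives (b) and (c).

*The head is an $s$-atom.* Then $p=1$. Whether a middle homomorphism satisfies the head depends only on its $A_i$-coordinate. So either $\Delta_2\ge M_2^n$ and the claim applies, or $\Delta_2=0$. In the latter case, all homomorphisms to the plain test templates satisfy the head, and hence so do all lower homomorphisms. The confidence is then $1$ for every consistent labelling.

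It remains to prove (c) when the head is an $s$-atom that meets several components. We change the labels in one component $G$ at a time. A uniformly random member of $\mathbf J$ is independent on different components. Let $\eta=(Z_2+Z_3)/Z$ be the probability that $G$ maps outside the upper part. Let $\lambda$ be the probability that all the other components meeting the head map into it. By (2), $\lambda>0.9$.

The head holds if all these components map to the upper part, and it fails if some do and some do not. Therefore

$$\lambda(1-\eta)\le cnf(r)\le\lambda(1-\eta)+0.1\,\eta .$$

We have $\eta\ge Z_2/(1.0001Z_1)$. After an actual change in $G$, the new value of $\eta$ is at most $1.01Z_2/(2Z_1)\le0.6\,\eta$. The new confidence is thus at least $\lambda(1-\eta)+0.4\lambda\eta\ge cnf(r)$. □

A *frame query* is a metaquery with head $h(o)$ whose body consists of the $s$-atoms of a good frame with origin $o$, together with exactly one unary scheme on every other variable. All its type-0 instantiations are critical.

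**Lemma 4.9** *In both versions, $Comp(W_N)$ many-one reduces to $\langle\mathbf{DB}_N,cnf,k,0\rangle$ by means of frame queries.*

**Proof.** Given $(x,\pi)$, build a frame that is good for $(x,|\pi|)$. Write $\pi$ on its witness cells, reading the variables of $\pi$ as predicate variables.

In the counting version, letters are labels, and all remaining non-origin variables are labelled $c_0$. In the deterministic version, a letter stands for the tile with that letter, with $\beta=1$ and without end marks. The remaining non-origin variables get distinct new predicate variables. Now apply Lemmas 4.5 and 4.7(a). □

## 5 The complexity of confidence

### 5.1 Thresholds in the input

We first show that only frame queries require any search.

**Lemma 5.1** *Given a metaquery over $\mathbf{DB}_N$, one can compute in polynomial time a bounded number of rules and at most one frame query, such that the maximum confidence over all their type-0 instantiations equals that of the metaquery. An empty maximum is $0$.*

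**Proof.** We may assume that a type-0 instantiation exists. Patterns of arity $255$ must become $s$-atoms. Try each possible relation name for the head, substituting it in the body too. The shape is now fixed, and so is the property of being immediate or critical.

The body is consistent exactly when all unary schemes on the same ordinary variable get the same label. This is a system of equations between predicate variables and labels. If it is unsolvable, all confidences are $0$. Otherwise it divides the predicate variables into classes, some with a forced label and the others free. The *canonical* instantiation gives $e$ to all free classes. Every consistent instantiation turns into it by changing labels to $e$.

- In the immediate case, confidence $1$ requires at most one more equation. We output a solution, if there is one.
- In the case that is neither immediate nor critical, we output the canonical instantiation. It is optimal by Lemma 4.7(c).
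- In the critical case, if the frame is not good, all consistent instantiations have confidence $k$, and we output one of them. If it is good, we output the frame query that puts on each non-origin variable its forced label or the name of its free class.

The critical case arises only for the head name $h$. □

**Theorem 5.2** *Let $W\in P$. From a polynomial-time machine for $W$ and its time bound, one can construct a database **DB** with the following properties.*

1. *The confidence of a given rule is computable in polynomial time.*
2. *$Comp(W)$ many-one reduces to $\langle\mathbf{DB},cnf,*,0\rangle$.*
3. *In polynomial time, each instance of $\langle\mathbf{DB},cnf,*,0\rangle$ can be either answered or transformed into a question "is there $y\in\Sigma^\ell$ with $(x,y)\in W$ and $C(y)=1$?". Here $\ell$ is given in unary, and $C$ is a Boolean circuit of size polynomial in $|x|+\ell$.*

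**Proof.** Take the deterministic version of $\mathbf{DB}_N$, with $W_N=W$ and $k=1/2$. Each part is a product of elementary templates and templates in which $s$ is full. So homomorphisms with prescribed values can be counted in polynomial time, component by component. This gives property 1. Property 2 is Lemma 4.9.

For property 3, apply Lemma 5.1 and score the rules. Suppose that none exceeds the input threshold $k'$, and that a frame query remains, with a frame good for $(x,\ell)$.

By Lemmas 4.5 and 4.7(a), an instantiation has confidence $k$ unless its labels form a tiling. If they do, all labels are proper, so $g=n-1$, and $Z_3=d-1$. The confidence is then a number $\kappa>k$ that depends only on the frame and is computable in polynomial time.

If $k'<k$, the answer is YES. If $k'\ge\kappa$, it is NO. Otherwise the question is whether some tiling agrees with the labels and the repeated predicate variables of the frame query. Tilings correspond to the words $y\in\Sigma^\ell$ with $(x,y)\in W$. The circuit $C$ computes the tiling from $y$ by running $N'$, and checks the agreement. □

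**Corollary 5.3** *Let $W\in P$, and suppose that each $x$ has at most one witness $y$ with $(x,y)\in W$, of polynomially bounded length. There is a database on which finding a most confident type-0 instantiation is Turing equivalent to finding the witness of $x$, or reporting that there is none. In particular, there is a database on which it is Turing equivalent to integer factoring.*

**Proof.** An oracle for $Comp(W)$ finds the witness letter by letter. Conversely, the question in Theorem 5.2(3) is answered by finding the only candidate and testing it. The decision and search forms of metaquerying are equivalent by Section 3.2. For factoring, the witness is the sorted list of prime factors, which can be verified in polynomial time [1]. □

**Corollary 5.4** *If $P\ne NP$, no algorithm decides, given **DB**, whether $\langle\mathbf{DB},cnf,*,0\rangle$ is in P. This remains true under the promise that rules over **DB** can be scored in polynomial time.*

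**Proof.** Given a Turing machine, let $(x,y)\in W$ if the machine halts on the empty input within $|x|$ steps and $y$ satisfies the formula $x$. If the machine never halts, $W$ is empty, and the problem of Theorem 5.2 is in P. If it halts, SAT reduces to that problem. □

To obtain intermediate problems from weaker assumptions, we need Ladner's argument [16] in the following form.

**Lemma 5.5** *Let $O$ and $K$ be decidable sets with $K\notin P^O$. There is a set $E\subseteq\mathbb N$, with $n\in E$ decidable in time polynomial in $n$, such that:*

1. *the set $K_E=\{x\in K:|x|\in E\}$ is not in $P^O$;*
2. *for no $c$ is $K$ decidable in polynomial time with oracles $O$ and $S_c=\{(1^n,w):n\in E,\ |w|\le n^c+c,\ w\in K\}$.*

**Proof.** Enumerate the clocked oracle machines, and list the requirements. Each even-numbered one says that a given machine fails to decide $K_E$ with oracle $O$. Each odd-numbered one says that a given machine fails to decide $K$ with oracles $O$ and $S_c$, for a given $c$.

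Define $t(0)=0$ and $E=\{n:t(n)\text{ is even}\}$. Given $t(0),\dots,t(n)$, run $n$ steps of an exhaustive search for an input that establishes requirement $t(n)$. Give up if a later value of $t$ is needed. Put $t(n+1)=t(n)+1$ if the search succeeds, and $t(n+1)=t(n)$ otherwise. This takes polynomial time.

If $t$ were eventually constant, the corresponding requirement would be false. If it is even-numbered, $E$ is cofinite. If it is odd-numbered, $S_c$ is finite. Either way $K\in P^O$, a contradiction. So all requirements are met. □

**Theorem 5.6** *With hardness taken under Turing reductions, the following hold.*

1. *If $P\neq NP$, there is a database, on which rules can be scored in polynomial time, such that $\langle\mathbf{DB},cnf,*,0\rangle$ is in NP but is neither in P nor NP-hard.*
2. *If $P^{PP}\ne NP^{PP}$, there is a database such that $\langle\mathbf{DB},cnf,*,0\rangle$ is PP-hard but is neither in $P^{PP}$ nor $NP^{PP}$-hard.*

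**Proof.** *Part 1.* Apply Lemma 5.5 with $O=\emptyset$ and $K=\mathrm{SAT}$. Let $(x,y)\in W$ if $|y|=|x|\in E$ and $y$ satisfies $x$, and take the database of Theorem 5.2. Its problem is in NP. Since $K_E$ reduces to it, it is not in P.

The question in Theorem 5.2(3) has answer NO unless $\ell=|x|\in E$. In that case it is an NP question of size polynomial in $|x|$, and hence a query to $S_c$ for a fixed $c$. So the problem is not NP-hard.

*Part 2.* Apply Lemma 5.5 with $O=\mathrm{MAJSAT}$ and $K=\text{E-MAJSAT}$. Let $N$ behave as follows on $(x,y)$.

- If $y$ is empty, it tests $x$ as an instance of MAJSAT.
- If $y$ is nonempty and $|y|=|x|\in E$, it tests whether $y$, cut to the required length, is a witness for $x\in K$.
- In all other cases it aborts.

Take the counting version of $\mathbf{DB}_N$, with $k=1/2$. By Lemma 4.9, both $O$ and $K_E$ reduce to its problem. The problem is therefore PP-hard and not in $P^{PP}$.

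For the upper bound, apply Lemma 5.1. Rules can be scored with oracle $O$. Consider a frame query whose frame is good for $(x,\ell)$.

- If $\ell=0$, only one labelling can have confidence different from $k$, so $O$ suffices to find the maximum.
- If $\ell>0$ and the condition $\ell=|x|\in E$ fails, all confidences equal $k$.
- Otherwise $|x|\in E$ and the frame query has size polynomial in $|x|$. Binary search finds its maximum confidence using $NP^{PP}$ questions of size polynomial in $|x|$. These are queries to $S_c$ for a fixed $c$.

By Lemma 5.5(2), the problem is not $NP^{PP}$-hard. □

### 5.2 Fixed thresholds

For a fixed threshold, we can say exactly which problems occur under type-0 semantics.

**Theorem 5.7** *Let $k\in(0,1)$ be rational.*

1. *For every $W\in PP$ there is a database such that, for each $T\in\{0,1,2\}$, the problem $\langle\mathbf{DB},cnf,k,T\rangle$ is many-one equivalent to $Comp(W)$.*
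2. *For every database, $\langle\mathbf{DB},cnf,k,0\rangle$ is many-one equivalent to $Comp(W)$ for some $W\in PP$.*

**Proof.** *Part 1.* Take the counting version of $\mathbf{DB}_N$, with $W_N=W$. By Lemmas 4.5 and 4.7, a rule has confidence greater than $k$ exactly when its body is consistent and one of the following holds.

- (i) The head is an $s$-atom.
- (ii) The head is $c(v)$, and $v$ is absent from the body or is labelled $c$.
- (iii) The rule is critical, its frame is good for some $(x,\ell)$, the witness cells spell a word $y$ with $(x,y)\in W$, and all other labels in the frame are $c_0$.

The reduction of Lemma 4.9 works for all three types. The only new possibility is that a type-2 instantiation turns a unary pattern into a padded $s$-atom. Its padding variables occur only once, so the body is no longer a frame, and none of (i)–(iii) holds.

For the converse reduction, first check that the metaquery has a type-$T$ instantiation. Conditions (i) and (ii) can be tested in polynomial time:

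- For $T\le1$, they amount to solving the consistency equations with at most one further equation, which has polynomially many choices.
- For $T=2$, sending a predicate variable to $s$ never creates an inconsistency. If the head is not a unary atom, send all predicate variables to $s$. The answer to the whole instance is then YES exactly when the atoms already in the body are consistent. If the head is the atom $c(v)$, test (ii) by sending at most one predicate variable to $c$ and all the others to $s$.

Now consider (iii). The head must become $h(o)$ for its variable $o$. No pattern in the component of $o$ may be padded, since every variable of a frame occurs twice. So the unary schemes of this component must receive labels. Its other schemes must have arity $255$ and become regular $s$-atoms, which determines the order of their arguments.

The shape of the component is therefore determined. Check that type $T$ permits it, and that it is a good frame, say for $(x,\ell)$, whose only unlabelled variable is its origin $o$.

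Send to $s$ every predicate variable that is not obliged to receive a label. The remaining requirements are consistency of the body, the name $h$ in the head, and the label $c_0$ on the frame outside the origin and the witness cells. These are equations between predicate variables and labels. If they are unsolvable, or force $h$ or $e$ on a witness cell, then (iii) is impossible. Otherwise they leave a word pattern $\pi$ on the witness cells, and (iii) can be achieved exactly when $(x,\pi)\in Comp(W)$.

*Part 2.* Let $\Sigma$ be the set of relation names. Put $(x,y)\in W$ if $x$ encodes the argument lists of a head and a body, $y$ supplies names of the right arities, and the resulting rule has confidence greater than $k$. With $k=k_1/k_2$, this compares $k_2$ times the numerator of the confidence with $k_1$ times its denominator. Both are #P functions, so $W\in PP$.

A metaquery is a pair $(x,\pi)$, where $\pi$ lists its relation names and predicate variables. Conversely, a pair $(x,\pi)$ either is a metaquery, or has mismatched lengths or arities and is a NO instance. □

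**Remark.** Taking for $W$ the witness relation of E-MAJSAT gives one database on which confidence is $NP^{PP}$-complete, at a fixed threshold and for all three types. The hardness proofs in [3] use a head relation whose arity grows with the input. Taking a suitable $W\in coNP$ gives a $\Sigma_2^P$-complete problem. By Theorem 3.6 and Toda's theorem [20], this last case cannot occur with the threshold in the input, unless the polynomial hierarchy collapses.

## 6 Conclusions

Cover and confidence differ only in the direction in which a fraction is read, but over a fixed database they behave very differently. Cover inherits the dichotomy of constraint satisfaction. Confidence lets a database use a ratio of counts to test the shape of the metaquery, and so to decide where a search for the best predicates is needed at all. The table summarizes the results.

| Index | Threshold | Types | Complexity over a fixed database |
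|---|---|---|---|
| $cvr$ | fixed or input | 0, 1, 2 | In P or NP-complete, effectively (Th. 3.5) |
| $cnf$ | $0$ | 0, 1, 2 | In P or NP-complete, effectively (Th. 3.5) |
| $cnf$ | input | 0, 1, 2 | In NP or #P-hard (Th. 3.6) |
| $cnf$ | input | 0 | Can be equivalent to factoring (Cor. 5.3) |
| $cnf$ | input | 0 | Membership in P is undecidable, if $P\ne NP$ (Cor. 5.4) |
| $cnf$ | input | 0 | Can be NP-intermediate, if $P\ne NP$ (Th. 5.6) |
| $cnf$ | input | 0 | Can lie strictly between $P^{PP}$ and $NP^{PP}$, if they differ (Th. 5.6) |
| $cnf$ | fixed in $(0,1)$ | 0 | Exactly the problems $Comp(W)$, $W\in PP$ (Th. 5.7) |
| $cnf$ | fixed in $(0,1)$ | 1, 2 | All problems $Comp(W)$, $W\in PP$, occur (Th. 5.7) |

Several cases remain open. With the threshold in the input, we have no exact description of the problems that occur, and our intermediate databases work only for type 0. We have not classified the third index of [3], support. Finally, our databases are large and use a relation of arity 255. It would be interesting to know whether confidence has a dichotomy over small domains.

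## References

[1] M. Agrawal, N. Kayal, N. Saxena. PRIMES is in P. *Annals of Mathematics* 160, 2004.

[2] S. Akmal, R. Williams. MAJORITY-3SAT (and related problems) in polynomial time. *FOCS*, 2021.

[3] F. Angiulli, R. Ben-Eliyahu-Zohary, G. Ianni, L. Palopoli. Computational properties of metaquerying problems. *ACM Transactions on Computational Logic* 4, 2003. Theorem numbers refer to the arXiv version of June 2001.

[4] D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences* 21, 1980.

[5] R. Ben-Eliyahu-Zohary, E. Gudes, G. Ianni. Metaqueries: semantics, complexity, and efficient algorithms. *Artificial Intelligence* 149, 2003.

[6] M. Bodirsky, D. Bradley-Williams, E. Hrushovski, C. Spiess. A non-dichotomy for CSPs of stable ω-categorical structures. arXiv:2610.19940, 2026.

[7] M. Bodirsky, M. Grohe. Non-dichotomies in constraint satisfaction complexity. *ICALP*, 2008.

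[8] A. Bulatov. The complexity of the counting constraint satisfaction problem. *Journal of the ACM* 60, 2013.

[9] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[10] A. Bulatov, V. Dalmau. Towards a dichotomy theorem for the counting constraint satisfaction problem. *Information and Computation* 205, 2007.

[11] M. Dyer, D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM Journal on Computing* 42, 2013.

[12] T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28, 1998.

[13] H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS* 24, 2011.

[14] Y. Ioannidis, R. Ramakrishnan. Containment of conjunctive queries: beyond relations as sets. *ACM Transactions on Database Systems* 20, 1995.

[15] V. Kolmogorov, A. Krokhin, M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing* 46, 2017.

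[16] R. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM* 22, 1975.

[17] M. Littman, J. Goldsmith, M. Mundhenk. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research* 9, 1998.

[18] L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae* 18, 1967.

[19] W. Shen, K. Ong, B. Mitbander, C. Zaniolo. Metaqueries for data mining. In *Advances in Knowledge Discovery and Data Mining*, 1996.

[20] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing* 20, 1991.

[21] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.

[22] M. Vardi. The complexity of relational query languages. *STOC*, 1982.

[23] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67, 2020.
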